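# Heat flow fixes the limiting energy of very persistent walkers in monotone steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weak-drive limit of the stationary mean-field equations for a persistent random walker on the energy level sets of a spherical spin glass. We treat every polynomial mixture of degree at least three with no external field, any decreasing noise kernel, and all solutions whose correlation and response decay monotonically. The existence of such solutions is assumed. No scaling form or fluctuation–dissipation ansatz is imposed. We prove that each slow time scale acquires a single effective temperature, that slower scales are never colder, and that the energy converges to an explicit value independent of the kernel. This value is the threshold energy exactly when one elementary inequality holds, as it does for the pure, $3+4$ and $3+5$ models. Otherwise it lies strictly above the threshold.

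---

***Introduction.***— A weak, slowly changing force can keep a glass moving at energies where thermal noise cannot. Kent-Dobias [1] used this to probe the level sets of spherical spin glasses with persistent random walkers. For three models with complex landscapes, he found numerically that infinitely persistent walkers stay ergodic down to the threshold energy $E_{\rm th}$, and he conjectured that they stop at a topological transition. He also noted that $E_{\rm th}$ cannot be the answer for every model, since it can lie below the algorithmic bound $E_{\rm alg}$. Why does the threshold appear in mixed models, and what replaces it when it fails?

The natural explanation is the scenario of Cugliandolo, Kurchan and Peliti [2–5]. When entropy production is small, each time scale should thermalize at its own effective temperature. This scenario underlies the asymptotic theory of driven and active glasses [6, 7] and the construction of solutions with many time scales [8]. Lang, Citro, Leuzzi and Ricci-Tersenghi [9] recently used it to obtain the aging phase diagram of mixed models, selecting among solutions by a criterion that they tested numerically.

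In these works the scenario enters as an ansatz, and it is not automatic. Quenches of mixed models can end below $E_{\rm th}$ [10], with an effective temperature that is not monotone [11]. The rigorous results we know of concern high temperature [12, 13] or the energy reached in pure models [14].

Here we derive the scenario from the walker's stationary equations, for all polynomial mixtures of degree at least three without a field. We show that it determines the weak-drive energy uniquely.

Our hypothesis on the solutions is that correlation and response decay monotonically. This is the class computed in Ref. [1], where the iteration enforces monotonicity and converges to residuals of $10^{-13}$. We do not prove that these solutions exist, or that the finite system relaxes to them.

***The model.***— The Hamiltonian $H$ is a centered Gaussian function on the sphere $\|\boldsymbol x\|^2=N$ with covariance $Nf(\boldsymbol x\cdot\boldsymbol x'/N)$. Throughout,
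$$
f(q)=\sum_{p=2}^d f_pq^p,\qquad f_p\ge0,\quad f_d>0,\quad d\ge3 .
$$
The walker obeys $\dot{\boldsymbol x}=\boldsymbol\xi-\mu\boldsymbol x-\beta\nabla H$. The multipliers $\mu$ and $\beta>0$ hold its radius and its energy density $E$ fixed, and $\boldsymbol\xi$ is Gaussian noise with kernel $\Gamma$. Persistence time $\tau_0$ corresponds to $\Gamma(\tau)=\tau_0^{-1}e^{-|\tau|/\tau_0}$.

We will compare $E$ with the threshold and algorithmic energies [2, 15]
$$
E_{\rm th}=-\frac{f'(1)^2+f(1)\,[f''(1)-f'(1)]}{f'(1)\sqrt{f''(1)}},\qquad E_{\rm alg}=-\int_0^1\!\sqrt{f''(q)}\,dq .
$$
We call $\phi_{\rm m}(q)=f''(q)^{-1/2}$ the marginal curve.

***The dynamical equations.***— Rescale time by $t=\beta\tau$, and set $m=\mu/\beta$ and $A(t)=2\beta^{-2}\Gamma(t/\beta)$. The stationary equations of Ref. [1] for the correlation $C$ and the response $R$ become
$$
(\partial_t+m)R=\delta+\Sigma*R, \tag{1}
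$$
$$
(\partial_t+m)C=\Sigma*C+\check R*\big(f'(C)+A\big), \tag{2}
$$
with $C(0)=1$ and $E=-\int f'(C)R\,dt$. Here $\check R(t)=R(-t)$, $G=f''(C)$ and $\Sigma=GR$.

We allow any even, positive definite $A$ that is continuously differentiable and decreases to zero on $[0,\infty)$. The *drive* $\epsilon=A(0)$ measures the random force against the force of the landscape. For the exponential kernel,
$$
A(t)=\epsilon\,e^{-|t|/t_0},\qquad \epsilon=\frac{2}{\beta^2\tau_0},\qquad t_0=\beta\tau_0 .
$$

A *monotone steady state* is a solution of (1) and (2) on the whole line with the following properties:

- $C$ is even, and $R$ vanishes for $t<0$.
- Both are continuously differentiable and nonincreasing on $[0,\infty)$.
- $C(\infty)=0$ and $R$ is integrable.

Its *response profile* is
$$
\phi(q)=\int_0^\infty R(t)\,\mathbf 1\{C(t)\ge q\}\,dt .
$$
This is the usual plot of integrated response against correlation, and $X=-\phi'$ is the inverse effective temperature.

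***Exact behavior.***— Our main result requires no relation between the drive, the persistence time and the relaxation time.

**Theorem 1.** *Take any sequence of monotone steady states with $\epsilon\to0$. The kernels may vary along the sequence. Then $m\to2\sqrt{f''(1)}$, and the response profiles converge on $(0,1)$ to the unique function $\phi_f$ such that*

1. *$\phi_f$ is continuous, positive and concave on $[0,1]$, and $\phi_f(1)=\phi_{\rm m}(1)$;*
2. *$\Lambda(q)=\int_q^1(f''-\phi_f^{-2})$ is nonnegative, and $\Lambda(0)=0$;*
3. *$\phi_f$ is affine on every interval where $\Lambda>0$.*

*The energies converge to*
$$
E_f=-\int_0^1 f''(q)\,\phi_f(q)\,dq . \tag{3}
$$

The profile is built downward from $q=1$. For $0\le q<q_1$ define
$$
x(q,q_1)=\frac{\sqrt{f''(q_1)}}{f'(q_1)-f'(q)}-\frac1{(q_1-q)\sqrt{f''(q_1)}} . \tag{4}
$$
At each zero $q_1>0$ of $\Lambda$, the profile meets the marginal curve. If $x(\cdot,q_1)$ attains its supremum on $[0,q_1)$, the profile continues as a straight line of slope $-\max_q x(q,q_1)$ down to the maximizer. Otherwise it follows the marginal curve on an interval below $q_1$. Profiles made of such pieces are familiar from Refs. [3, 8, 9]. The theorem shows that the equations force this one.

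**Corollary.** *The limiting energy of Theorem 1 equals $E_{\rm th}$ if and only if*
$$
f'(q)\,\big[qf'(1)+(1-q)f''(1)\big]\le q\,f'(1)^2\qquad\text{for all }q\in[0,1]. \tag{5}
$$
*Otherwise $E_f>E_{\rm th}$. Condition (5) holds whenever $\phi_{\rm m}$ is strictly convex. This includes all pure models with $p\ge3$, and the $3+4$ and $3+5$ models with any weights. If $\phi_{\rm m}$ is concave, then $E_f=E_{\rm alg}$.*

In the concave case $E_{\rm alg}$ is also the ground state energy [16]. Condition (5) can fail without a 2-spin term too. For $f=q^3+f_sq^s$ with $0<f_s<3/4$ and $s$ large, it fails at $q=1/2$.

Ref. [1] locates the loss of ergodicity by the appearance of a long plateau in $C$. For a strictly convex marginal curve, such a plateau forces the weak-drive limit.

**Theorem 2.** *Let $\phi_{\rm m}$ be strictly convex. Take monotone steady states with exponential kernels, bounded drive and $\tau_0\to\infty$. Suppose $C(Lt_0)$ stays bounded away from zero for some $L\to\infty$ along the sequence. Then $\epsilon\to0$ and $E\to E_{\rm th}$.*

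Thus, in these models, very persistent monotone states at any fixed drive decorrelate within a bounded number of persistence times. This covers the three nontrivial models studied in Ref. [1].

***Heat flow.***— The proofs, given in the end matter, rest on one observation. The functions $R$ and $c=-C'$ solve the same linear integral equation with different sources. Friction is the source for $R$, and noise is the source for $c$. When $R$ is monotone the integral kernel is positive, so the temperature $c/R$ obeys a maximum principle across time scales.

The kernel also has a monotonicity property: a late time is coupled more strongly to the later of two earlier times. We exploit it at a running maximum of $\int G\,(c-yR)\,dt$, as in Riesz's rising sun lemma. The conclusion is that if the average temperature since a plateau exceeds $y$, all slower scales have temperature at least $y$. This makes the profile concave.

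Within one time scale the noise is negligible, so the argument also works with the opposite sign. The profile is therefore straight there. Integrating (1), and evaluating (2) at $t=0$, then fixes it completely.

***Conclusions.***— For monotone steady states, effective temperatures and their ordering follow from the weakly driven equations. The resulting energy (3) explains the threshold values found in Ref. [1] and gives their replacement when (5) fails.

The argument makes no use of the connectivity of level sets. It neither proves nor refutes the topological conjecture, but it supplies the value with which a topological transition should be compared. The main remaining step is to prove that monotone steady states exist at arbitrarily weak drive.

## End Matter

***A positive operator.***— Put $\kappa=R*\check R$, so that $\kappa(t)=\int_0^\infty R(s)R(s+|t|)\,ds$. Since $R$ is the convolution inverse of $\delta'+m\delta-\Sigma$,
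$$
C=\kappa*(f'(C)+A),\qquad R-\check R=\kappa*(\Sigma-\check\Sigma-2\delta'). \tag{6}
$$
For $t>0$ let $c=-C'$, $\alpha=-A'$ and $\nu=-\kappa'$. Equation (1) gives $e^{-mt}\le R\le1$, and then (6) gives $C>0$. By monotonicity,
$$
\nu(t)=-\int_0^\infty R(s)R'(s+t)\,ds\ \ge\ \tfrac12R(t)^2>0 . \tag{7}
$$
On odd functions, convolution with $\kappa$ acts as the operator
$$
\mathcal Kg(t)=\int_0^\infty k(t,s)g(s)\,ds=\int_0^\infty\! d\ell\,\nu(\ell)\int_{|t-\ell|}^{t+\ell}g,\qquad k(t,s)=\int_{|t-s|}^{t+s}\nu .
$$
The kernel $k$ is symmetric, positive, and increasing in $s$ for $s<t$. From (6), on $t>0$,
$$
R=\mathcal K(GR)+2\nu,\qquad c=\mathcal K(Gc)+\mathcal K\alpha . \tag{8}
$$
In particular $\nu\le1/2$.

***Elementary bounds.***— Let $\chi(t)=\int_0^tR$ and $S(t)=\int_0^t\Sigma$. Integrating (1) gives $S(\infty)<m$ and
$$
S(t/2)\chi(t/2)\ \le\ m\chi(t)+R(t)-1\ \le\ S(t)\chi(t). \tag{9}
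$$
The right side of (2) is continuous and $C$ is even, so $C'(0)=0$. Hence
$$
m=\int_0^\infty\big[C\Sigma+f'(C)R+AR\big],\qquad \int_0^\infty AR\le\sqrt{A(0)\,(\kappa*A)(0)}\le\sqrt\epsilon . \tag{10}
$$
The inequality uses Cauchy–Schwarz for the positive definite kernel $A$, followed by (6).

If $m>2\sqrt{f''(1)}$, then (9) gives $m\chi\le1+f''(1)\chi^2$. By continuity $\chi$ stays below the smaller root, so $\chi\le2/m$. Inserting this in (10), we find in all cases
$$
m^2\le4f''(1)+2\epsilon . \tag{11}
$$

Multiplication by $t$ is a derivation for convolution, so (1) implies $tR=R*R*(\delta+t\Sigma)$. With $M(t)=\int_0^tsR(s)\,ds$, this gives $M(t+2a)\ge\chi(a)^2G(t)M(t)$. Since $M(t)/t^2$ is nonincreasing,
$$
\chi(a)^2\,G(t)\le(1+2a/t)^2\qquad(a,t>0). \tag{12}
$$

Dropping nonnegative terms in (1) and (2), including $-R'$ and $-C'$, gives for $t,h>0$
$$
mR(t+h)\ge R(t)\int_h^{t+h}\!\Sigma,\qquad mC(t+h)\ge C(t)\int_h^{t+h}\!\Sigma . \tag{13}
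$$

Finally, integrate the second equation of (8) against $\Sigma$ and use the first. This gives $2\int\nu(Gc+\alpha)=\int R\alpha$, and so by (7)
$$
f'(1)-f'(C(t))\le e^{2mt}\int R\alpha . \tag{14}
$$

***Sectors and plateaus.***— Consider a sequence of monotone steady states with $\epsilon$ bounded and $\int R\alpha\to0$. This holds in Theorem 1 because $\int R\alpha\le\epsilon$. We suppress the sequence index and pass to subsequences freely. By (11) we may assume that $m$ converges.

We compare different time scales using the clock
$$
u(t)=1-C(t)+S(t).
$$
It is strictly increasing and uniformly bounded. Write $t(u)$ for its inverse. As functions of $u$, both $C$ and $S$ are 1-Lipschitz, so we may assume they converge to functions $q(u)$ and $\bar S(u)$.

Let $[0,u_*)$ be the interval where $q>0$. Then $q(u)\to0$ as $u\to u_*$. On this interval $\chi$ converges locally uniformly to $\bar\chi$, with $d\bar\chi=d\bar S/f''(q)$. We may also assume that $t(u)$ and $t(u')/t(u)$ converge in $[0,\infty]$ for all positive rational $u,u'<u_*$.

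Let $u_1$ be the supremum of those $u$ for which $t(u)$ stays bounded. By (14), $q=1$ on $[0,u_1]$, so $u_1<u_*$. We divide the slow range $[u_1,u_*)$ as follows.

- A *sector* is a maximal open subinterval in which any two times $t(u),t(u')$ have bounded ratio.
- A *plateau* is a point $u$ that has a *window*. This is a sequence of time intervals $[a,b]$, with $a\to\infty$ and $b/a\to\infty$, on which the clock converges uniformly to $u$.

By a diagonal argument, the plateaus are exactly the points of $[u_1,u_*)$ outside the sectors. They include $u_1$. Equations (9) and (12), together with $R(t)\le\chi(t)/t$, give
$$
\bar\chi\,(m-\bar S)\le1\ \text{ everywhere};\qquad \bar\chi\,(m-\bar S)=1\ \text{ and }\ \bar\chi^2f''(q)\le1\ \text{ at plateaus}. \tag{15}
$$

For a combination $w=\theta c+\theta'R$, put $W(t)=\int_0^tGw$. This is uniformly Lipschitz in the clock, and its limit is
$$
\bar W=\theta v+\theta'\bar S,\qquad v=f'(1)-f'(q).
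$$
Suppose $W(a)=\max_{[a_0,a]}W$. Then for every nonnegative nondecreasing $U$,
$$
\int_{a_0}^aGw\,U=U(a_0)\,[W(a)-W(a_0)]+\int_{a_0}^a[W(a)-W(h)]\,dU(h)\ \ge\ 0 . \tag{16}
$$

***One temperature per sector.***

**Lemma 1.** *If $\epsilon\to0$, the curve $(v,\bar S)$ is a straight segment on each sector.*

*Proof.* Let $(u_-,u_+)$ be a sector, and let $T=t(u)$ for a fixed $u$ in it. If $\bar S$ is constant there, we are done. Otherwise choose times $h<t<t'$ in the sector such that $\int_h^t\Sigma$ and $\int_t^{t'}\Sigma$ both exceed some $\gamma>0$. Then $R(t)\ge\gamma/(f''(1)t')$, and (13) gives $R(t+jh)\ge(\gamma/m)^jR(t)$. So for each fixed $L$,
$$
\liminf\ T\,R(LT)>0 . \tag{17}
$$

We claim that if $\bar W(u_2)>\bar W(u_-)$ for some $u_2$ in the sector, then $\bar W$ is nondecreasing on $[u_2,u_+)$.

Let $a_0$ be the start of a window of $u_-$, so that $a_0/T\to0$. Let $a$ maximize $W$ on $[a_0,t(u_2)]$. The clock at $a$ stays away from $u_-$, so $a$ is comparable to $T$.

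For $t>a$, equation (16) with $U=k(t,\cdot)$ shows that the interval $[a_0,a]$ contributes nonnegatively to $\mathcal K(Gw)(t)$. By (8), the negative part $w_-$ therefore satisfies, on $t>a$,
$$
w_-\le\mathcal K(Gw_-\mathbf 1_{>a})+\mathcal K\big(G|w|\mathbf 1_{<a_0}+|\theta|\alpha\big)+2|\theta'|\nu .
$$
Multiply by $\Sigma$ and integrate over $t>a$. With $V=\mathcal K(\Sigma\mathbf 1_{>a})$, symmetry of $k$ gives
$$
\int_a^\infty Gw_-\,(R-V)\ \le\ \int_0^{a_0}G|w|V+|\theta|\int\alpha V+2|\theta'|\int_a^\infty\nu\Sigma . \tag{18}
$$

We first bound the right side. The function $V$ increases on $[0,a]$ and satisfies $V\le R$, so $V\le R(a)$ everywhere. For $s\le a/4$, only $\ell\ge3a/4$ contributes to $V(s)$. For these $\ell$, monotonicity of $\Sigma$ gives
$$
\int_{\ell-s}^{\ell+s}\Sigma\le\frac{8s}a\int_{\ell-a/2}^{\ell+a/2}\Sigma .
$$
Hence $V(s)\le8sR(a/2)/a$. In the same way $2\int_a^\infty\nu\Sigma\le8R(a/2)/a$. Since $R(a/2)=O(1/T)$ and $\int G|w|$ is bounded, the right side of (18) is
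$$
O\!\left(\frac1T\Big[\frac{a_0}T+\epsilon+\frac1T\Big]\right)=o(1/T).
$$

On the left side, (7) and (8) give
$$
R(t)-V(t)\ge\mathcal K(\Sigma\mathbf 1_{<a})(t)\ge\tfrac12a^2\,\Sigma(a)\,R(2t)^2\qquad(t>a).
$$
By (17), this is at least a positive constant times $1/T$ for $t\le LT$. Thus $\int_a^{LT}Gw_-\to0$ for every large fixed $L$, which proves the claim.

Now fix $u_3$ in the sector, and choose $(\theta,\theta')\ne0$ with $\bar W(u_3)=\bar W(u_-)$. Applying the claim to $w$ and to $-w$ shows that $\bar W$ is constant on $[u_-,u_3]$. ∎

***Slower scales are never colder.***— The next lemma does not need $\epsilon\to0$.

**Lemma 2.** *Let $y>0$ and $\bar W=v-y\bar S$. Suppose $u_0$ is a plateau, $u_2>u_0$ and $\bar W(u_2)>\bar W(u_0)$. Then $\bar W$ is nondecreasing on $[u_2,u_*)$.*

*Proof.* We may assume $\bar S(u_3)>\bar S(u_0)$ for some $u_3<u_*$, since otherwise the claim is trivial. Put $w=c-yR$ and $2\eta=\bar W(u_2)-\bar W(u_0)$. Choose $a_0<a_1<b$ in a window of $u_0$, with $a_1/a_0\to\infty$ and $b/a_1\to\infty$.

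Let $a$ maximize $W$ on $[a_0,t(u_2)]$. Eventually $W(a)-W(h)\ge\eta$ for all $h\in[a_0,b]$. In particular $a>b$ and $f'(C(b))-f'(C(a))\ge\eta$.

*Step 1: two uniform bounds.* There are constants $\rho<1$ and $K$ such that eventually
$$
2G(a)\int_0^{a_1}\ell\,\nu(\ell)\,d\ell\le\rho,\qquad G(t)\le K\,G(t+4a_1)\quad(t\ge a). \tag{19}
$$
For the first bound, split the integral defining $\kappa$ at $s=b/2$. This gives
$$
2\int_0^{a_1}\ell\nu=\int_{-a_1}^{a_1}[\kappa(t)-\kappa(a_1)]\,dt\le\chi(b)^2+2a_1^2R(b/2)^2\ \longrightarrow\ \bar\chi(u_0)^2 .
$$
Since $f''$ is strictly increasing, $\limsup G(a)<f''(q(u_0))$. The first bound now follows from (15).

For the second bound, $G(t+4a_1)$ is bounded below if $t+4a_1\le t(u_3)$. Otherwise (13) bounds $C(t+4a_1)/C(t)$ below. Because $f''$ is a polynomial with nonnegative coefficients, $G(t+4a_1)/G(t)$ is then bounded below too.

*Step 2: a dual function.* Fix a bounded interval $I\subset(a,\infty)$ of length at least $a_1$. Define
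$$
z_0=G\mathbf 1_I,\qquad z_{j+1}=\mathbf 1_{>a}\,G\,\mathcal Kz_j,\qquad z=\sum_{j\ge0}z_j .
$$
Put $U=\mathcal Kz$, which is nondecreasing on $[0,a]$, and $U_0=2\int\nu z$. Pairing (8) with each $z_j$ and summing gives
$$
\int_IGc\ \ge\ \int_0^aGc\,U,\qquad \int_I\Sigma=\int_0^a\Sigma U+U_0+\lim_j\int z_jR .
$$
In particular $U_0$ is finite, and $U$ is finite on $[0,a)$.

The last limit vanishes. Indeed $\int z_jR=\int_IGr_j$, where $r_0=R$ and $r_{j+1}=\mathcal K(Gr_j\mathbf 1_{>a})$. These functions decrease to a solution of $r=\mathcal K(Gr\mathbf 1_{>a})$. Pairing it with $\Sigma\mathbf 1_{>a}$ gives
$$
\int_a^\infty Gr\,\big[R-\mathcal K(\Sigma\mathbf 1_{>a})\big]=0 .
$$
The bracket is at least $2\nu>0$, so $r=0$.

Subtracting the two relations and using (16), we obtain
$$
\int_IGw\ \ge\ \eta\,U(a_1)-y\,m\,U(a_0)-y\,U_0 . \tag{20}
$$

*Step 3: the fast times contribute little.* Extend $z$ by zero and put $Z(\ell,h)=\int_{\ell-h}^{\ell+h}z$. Then $U(h)=\int\nu(\ell)Z(\ell,h)\,d\ell$ for $h\le a$.

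For $h\le\lambda\le a_1$, split $\nu$ at $\ell=\lambda$ and write $\mathcal K=\mathcal K_<+\mathcal K_>$ accordingly. Then
$$
z=\mathbf 1_{>a}\,G\,\mathcal K_<z+Gg,\qquad g=\mathbf 1_I+\mathbf 1_{>a}\,\mathcal K_>z .
$$
By (19), the first term contributes at most $\rho Z(\ell,2\lambda)$ to $Z(\ell,h)$.

The function $g$ is a positive superposition of indicators of intervals. These are $I$ and the intervals $(|s-\ell'|,s+\ell')\cap(a,\infty)$ with $s>a$ and $\ell'>\lambda$. Each has length at least $\lambda$. If one of them meets $[\ell-h,\ell+h]$, it meets $[\ell-2\lambda,\ell+2\lambda]$ in length at least $\lambda$. On that intersection $G$ varies by a factor at most $K$.

Since $Gg\le z$, the second term therefore contributes at most $(2Kh/\lambda)Z(\ell,2\lambda)$. Taking $\lambda=Lh$ and integrating against $\nu$ gives
$$
U(h)\le(\rho+2K/L)\,U(2Lh)\qquad(2Lh\le a_1).
$$
Fix $L$ so that the prefactor is below one. Iterating from $a_0$ gives $U(a_0)=o(1)\,U(a_1)$, uniformly in $I$.

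The same decomposition with $\lambda=1$ gives the pointwise bound $z(\ell)\le(f''(1)/2+K)\,Z(\ell,1)$. Hence $U_0\le(f''(1)+2K)\,U(a_0)$.

So eventually the right side of (20) is nonnegative for every $I$ of length at least $a_1$. For shorter intervals in $(a,\infty)$,
$$
\int_IGw\ge-y\,a_1\Sigma(a)\ge-y\,m\,a_1/a\to0 .
$$
The lemma follows. ∎

***Proof of Theorem 1.***— At the plateau $u_1$, equation (15) reads $m=1/\bar\chi+f''(1)\bar\chi$. With (11), this forces $m=2\sqrt{f''(1)}$ and $\bar\chi(u_1)=\phi_{\rm m}(1)$.

*The limit is a graph.* Suppose $q$ were constant on a maximal interval $[u,u']\subset[u_1,u_*)$ with $u<u'$. By Lemma 1 both ends are plateaus. Subtracting the equalities in (15) gives $\bar\chi(u)\bar\chi(u')f''(q)=1$. Since $\bar\chi(u)<\bar\chi(u')$, this contradicts the last inequality in (15).

So on the slow range $\bar\chi$ is a continuous function $\phi(q)$, and the response profiles converge to it on $(0,1)$.

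*Concavity.* Regard $\bar S$ as a function of $v$. It is nondecreasing, and it is affine on sectors. Suppose that at some $v_b$ it lies strictly below its chord between $v_a<v_b<v_c$. That chord has a positive slope $1/y$, and $\bar W=v-y\bar S$ satisfies $\bar W(v_b)>\bar W(v_a)=\bar W(v_c)$.

The smallest minimizer of $\bar W$ on $[0,v_b]$ cannot lie inside a sector, so it is a plateau. Lemma 2 then gives $\bar W(v_c)\ge\bar W(v_b)$, a contradiction.

Hence $X=d\bar S/dv=-\phi'(q)$ is nonnegative and nondecreasing in $q$. So $\phi$ is concave and extends continuously to $q=0$. This is condition 1.

*The remaining conditions.* Define $\Lambda$ from $\phi$ as in the theorem, and put $\Pi=1/\phi-m+\bar S$. By (15), $\Pi\ge0$, with equality at plateaus. Differentiating in $q$ gives $\Pi'=X\Lambda'$ almost everywhere.

Let $(q_h,1)$ be the possibly empty range where $X>0$. In this range $\Lambda'=0$ at almost every plateau, because $\Pi$ vanishes on the set of plateaus. On each sector $X$ is constant. Integrating down from $q=1$, we find that $\Lambda$ vanishes at the plateaus in this range and equals $\Pi/X$ on its sectors.

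If $q_h>0$, then $q_h$ is a plateau and $\Lambda(q_h)=0$. Below it $\Pi=0$ and $\phi=\phi(q_h)\le\phi_{\rm m}(q_h)$, which gives $\Lambda(0)<0$. In either case $\Pi=X\Lambda$ almost everywhere.

By (12) with $a=t$, every response profile is at most $3\phi_{\rm m}$. Dominated convergence therefore gives $E\to-\int f''\phi$, and it turns (10) into $m=\int_0^1(\bar S+f''\phi)\,dq$. Integrating by parts,
$$
0=\int_0^1(m-\bar S-f''\phi)=\int_0^1(\phi\Lambda'-\Pi)=-\phi(0)\,\Lambda(0).
$$
Thus $\Lambda(0)=0$ and $q_h=0$. Conditions 2 and 3 follow.

*Uniqueness.* Let $\phi$ satisfy conditions 1–3, and let $q_1>0$ be a zero of $\Lambda$. Then $\phi(q_1)=\phi_{\rm m}(q_1)$, since either $q_1=1$ or $\Lambda'(q_1)=0$. For a positive line $\phi_x(q)=\phi_{\rm m}(q_1)+x(q_1-q)$, direct integration gives
$$
\int_q^{q_1}(f''-\phi_x^{-2})\ge0\iff x\ge x(q,q_1), \tag{21}
$$
with equality on one side exactly when there is equality on the other.

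The marginal curve is analytic and not affine, so it is strictly convex or strictly concave just below $q_1$. No component of $\{\Lambda>0\}$ fits inside that neighborhood. On such a component $\phi$ would be a chord of $\phi_{\rm m}$, and $\Lambda$ would be strictly monotone. Hence just below $q_1$ there are two possibilities:

- $\phi$ is a line that reaches a lower zero $q_0$. Its slope is then $-x(q_0,q_1)$.
- $\phi=\phi_{\rm m}$. Its left slope is then $\phi_{\rm m}'(q_1)=-\lim_{q\uparrow q_1}x(q,q_1)$.

By concavity $\phi$ lies below its left tangent $\phi_x$ at $q_1$. So $\Lambda\ge0$ and (21) give $x\ge x(q,q_1)$ for all $q<q_1$. In both cases, therefore, $x=\sup_qx(q,q_1)$.

If the supremum is not attained, only the second case is possible. If it is attained at $q_0$, then
$$
0\le\Lambda(q_0)=\int_{q_0}^{q_1}(\phi_x^{-2}-\phi^{-2})\le0 ,
$$
so $\phi=\phi_x$ on $[q_0,q_1]$. This proves the rule stated after (4).

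Two solutions that agree on $[q_1,1]$, with $q_1>0$, thus agree slightly further down. This follows from the rule if $\Lambda(q_1)=0$, and from condition 3 otherwise. So the solution is unique, and the whole sequence converges. ∎

***Proof of the Corollary.***— By (21), the only affine candidate for $\phi_f$ is the line $\phi_x$ with $q_1=1$ and $x=x_{\rm th}:=x(0,1)$. For this line,
$$
\Lambda(q)=\frac{q\,f'(1)^2}{qf'(1)+(1-q)f''(1)}-f'(q).
$$
So $\phi_f$ is affine exactly when (5) holds. In that case (3) equals $-f'(1)\phi_{\rm m}(1)-f(1)x_{\rm th}=E_{\rm th}$.

Suppose $\phi_{\rm m}$ is strictly convex. Then $\phi_x-\phi_{\rm m}$ is strictly concave and vanishes at $1$. Since $\Lambda(0)=\Lambda(1)=0$, it changes sign exactly once in $(0,1)$, from negative to positive. So $\Lambda$ rises and then falls, and (5) holds.

Strict convexity is clear for pure models. For $f''=aq+bq^2$ and $f''=aq+bq^3$, the quantity $3f'''^2-2f''f''''$ equals $3a^2+8abq+8b^2q^2$ and $3a^2+6abq^2+15b^2q^4$ respectively. It has the sign of $\phi_{\rm m}''$, which is therefore positive.

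If $\phi_{\rm m}$ is concave, it satisfies conditions 1–3 itself, and $E_f=E_{\rm alg}$.

Finally, suppose (5) fails. Then $f$ is not pure, and $X$ is nondecreasing and not constant. So $x_p=\int_0^1pq^{p-1}X\,dq$ is strictly increasing in $p$. Equations (3) and (10) give
$$
-E_f=f'(1)\phi_{\rm m}(1)+\sum_pf_px_p,\qquad 2\sqrt{f''(1)}=\sum_ppf_p\,\big[p\,\phi_{\rm m}(1)+x_p\big].
$$
The second identity says that $\sum_ppf_px_p=f'(1)x_{\rm th}$. Chebyshev's sum inequality then gives $\sum_pf_px_p<f(1)x_{\rm th}$, so $E_f>E_{\rm th}$. ∎

***Proof of Theorem 2.***— Here $t_0^2=2\tau_0/\epsilon\to\infty$, and (10) gives $\int R\alpha\le\sqrt\epsilon/t_0\to0$. So the limit construction and Lemma 2 apply. The clock is bounded, so by the pigeonhole principle there is a plateau $u_0$ with a window $[a,b]\subset[\sqrt L\,t_0,Lt_0]$. By hypothesis $q_0=q(u_0)>0$.

*Step 1: $\bar S$ is not constant after $u_0$.* Suppose it were. Evaluate (2) at a time $t\in[2a,3a]$ where $c(t)\le1/a$:
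$$
mC(t)=c(t)+\int_0^\infty\Sigma(s)C(t-s)\,ds+\int_0^\infty R(s)\big[f'(C(t+s))+A(t+s)\big]\,ds .
$$
The noise term is at most $e^{-t/t_0}\sqrt\epsilon$, which tends to zero.

Fix $u\in(u_0,u_*)$ and put $t'=t(u)$. By assumption $\int_{t/2}^{t'}\Sigma\to0$, and by monotonicity $\int_{t/2}^{2t'}\Sigma\to0$. In the limit, the range $s>2t'$ contributes at most $m\,q(u)$ to the first integral. So does the range $s>t'$ to the $f'$ term, because $f'(C)R\le C\Sigma$.

Letting $u\to u_*$, we obtain
$$
mq_0\le q_0\bar S(u_0)+f'(q_0)\bar\chi(u_0).
$$
By (15), this gives $q_0\le f'(q_0)/f''(q_0)$. That is impossible because $d\ge3$.

*Step 2: both $u_1$ and $u_0$ are marginal.* Put $\psi=m-\bar S$ and $\psi_{\rm m}=\sqrt{f''(q)}$. Where $\psi>0$, put $\Xi=1/\psi-\bar\chi$. By (15), $\Xi\ge0$. At plateaus, $\Xi=0$ and $\psi\ge\psi_{\rm m}$. Moreover
$$
d\Xi=(\psi^{-2}-\psi_{\rm m}^{-2})\,d\bar S . \tag{22}
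$$
If $\psi>\psi_{\rm m}$ at a plateau, then $\bar S$ must stay constant afterwards, since its first increase would make $\Xi$ negative. By Step 1, therefore, $\psi=\psi_{\rm m}$ at both $u_1$ and $u_0$.

*Step 3: $q_0=1$.* Suppose $q_0<1$. By Step 2, both $v$ and $\bar S$ increase between $u_1$ and $u_0$. Choose $y>0$ so that $\bar W=v-y\bar S$ takes equal values at these two points. By Lemma 2, $\bar W$ cannot exceed that value in between. So, plotted against $v$, the function $\psi$ lies on or below its chord.

On the other hand $d\psi_{\rm m}/dv=\phi_{\rm m}'(q)$, so $\psi_{\rm m}$ is strictly concave in $v$. It has the same chord. Hence $\psi<\psi_{\rm m}$ whenever $\psi$ is strictly between its two end values. Equation (22) then gives $\Xi(u_0)>\Xi(u_1)$, although both vanish. So $q_0=1$.

*Step 4: the drive vanishes.* By Step 3, $C(2t_0)\to1$. By (8), $c\ge\mathcal K\alpha$, so
$$
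1-C(2t_0)\ \ge\ \big[A(1)-A(t_0)\big]\cdot2\int_0^1\ell\,\nu(\ell)\,d\ell .
$$
By (7) and (11), the right side is at least a positive constant times $\epsilon$. Thus every subsequence has a further subsequence along which $\epsilon\to0$, and so $\epsilon\to0$. Theorem 1 and the Corollary now give $E\to E_{\rm th}$. ∎
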